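\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MS}{\texttt{MS}}
\newcommand{\CV}{\texttt{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the oracle inequalities for\\ variance function aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zaoui gave oracle inequalities for two estimators of the conditional variance function, built by Model Selection aggregation (\MS) and by Convex aggregation (\CV). We derive both from one identity and one elementary maximal inequality. The argument treats bounded and Gaussian responses together and needs only a fourth moment. It also gives more: the squared error on the regression function enters linearly, and the remainders $N^{-1/4}$ and $N^{-1/8}$ become $N^{-1/2}$, up to a logarithm for \CV. The original proofs use constants that depend on the numbers of candidates and, for \CV, a Lipschitz condition in pointwise form. We make both points explicit and show that the statements are false without them.
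\\{\bf Keywords:} Conditional variance function, Aggregation, Oracle inequality
\end{abstract}

\section{Introduction}
An estimate of the noise level tells us how far a prediction can be trusted, and when it is better not to predict. Let $(X,Y)\in\mathbb{R}^d\times\mathbb{R}$ be a random pair, with regression function and conditional variance function
\[
f^*(x)=\E[Y\mid X=x],\qquad \sigma^2(x)=\E[(Y-f^*(X))^2\mid X=x].
\]
Zaoui~\cite{Z} estimates $\sigma^2$ by aggregating twice: first among candidates for $f^*$, then among candidates for $\sigma^2$ trained on the resulting squared residuals. The same sample serves for both aggregations. Hence both the responses and the candidates of the second least squares problem depend on the data used to solve it. Our purpose is to give a short analysis of this procedure.

\subsection{Related work}
Three lines of work bear on the argument.

\medskip
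{\bf Conditional variance estimation}: It is classical that an error on the mean has only a second-order effect on residual-based estimators~\cite{HC,FY}. For least squares over general classes, the authors of~\cite[Theorem~3]{MP} obtain a rate in probability in which the squared error on the mean enters additively. They fit the mean and the variance on independent samples.

\medskip
{\bf Aggregation methods}: The \MS\ and \CV\ problems for the regression function are studied in~\cite{JN,T03}. From~\cite{JN} we borrow the observation that a quadratic risk on the simplex is controlled by its finitely many coefficients. For the variance function, the results to be proved are Theorems~1 and~2 of~\cite{Z}, of which we know no other proof. All our references to~\cite{Z} are to its arXiv version.

\medskip
{\bf Learning with a nuisance parameter}: Selection with an estimated loss is studied in~\cite{LD}. The authors of~\cite[Section~3.2]{FS} show that, with sample splitting, an orthogonal loss makes the nuisance error enter the excess risk quadratically. The case without splitting is considered in~\cite[Section~5.3]{L}. Lemma~\ref{lem:basic} below is an elementary instance of this principle, which we do not claim as new. We use no theorem from these papers.

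\subsection{Main contribution}
The proof in~\cite{Z} compares the estimated squared residuals with the true ones \emph{on the sample}. We compare them \emph{under the law of $(X,Y)$}, where the cross term vanishes:
\begin{equation}\label{eq:id}
\E[(Y-f(X))^2\mid X]=\sigma^2(X)+(f(X)-f^*(X))^2 .
\end{equation}
A single uniform deviation then controls the first aggregation, the second aggregation, and the event that the wrong regression estimator is selected.

This removes from the proof the auxiliary aggregate built on the true residuals, the separate oracle inequalities in empirical norm, the truncation of the noise, Bernstein's inequality with its moment computations, one of the two nets, and the distinction between bounded and Gaussian responses. It also removes the repeated Cauchy--Schwarz inequalities that produce the exponents $1/4$ and $1/8$.

\subsection{Outline}
Section~\ref{sec:est} recalls the estimators. Section~\ref{sec:main} states the bounds and deduces those of~\cite{Z}. Section~\ref{sec:counter} explains how the statements of~\cite{Z} have to be read; the upper bounds do not rely on it. The theorems are proved in the Appendix.

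\medskip\noindent
\textbf{Notations.} We write $[M]=\{1,\dots,M\}$, and $\Lambda^M$ for the set of probability vectors in $\mathbb{R}^M$. The samples $\cD_n=\{(X_i',Y_i')\}_{i\le n}$ and $\cD_N=\{(X_i,Y_i)\}_{i\le N}$ consist of independent copies of $(X,Y)$. For a function $h$ of $(x,y)$, $Ph$ is its integral under the law of $(X,Y)$, the samples being held fixed, and $P_Nh$ is its average over $\cD_N$. We set
\[
\|h\|^2=Ph^2,\qquad \|h\|_N^2=P_Nh^2,\qquad \Delta(\cH)=\sup_{h\in\cH}|(P_N-P)h| .
\]
Candidates are jointly measurable in all their arguments, and ties between minimizers are broken in any measurable way.

\section{Aggregation estimators}\label{sec:est}
Let $M_1,M_2\ge2$. Both procedures of~\cite{Z} start from estimators $\hat f_1,\dots,\hat f_{M_1}$ of $f^*$ computed on $\cD_n$.

\subsection{Model selection aggregation}
For $s\in[M_1]$, let $\hat\sigma^2_{s,1},\dots,\hat\sigma^2_{s,M_2}$ be estimators of $\sigma^2$ computed on $\cD_n$ from the residuals of $\hat f_s$. The \MS-estimator is $\hat\sigma^2_{\MS}=\hat\sigma^2_{\hat s,\hat m}$, where
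\[
\hat s\in\argmin_{s\in[M_1]}P_N(y-\hat f_s)^2,\qquad
\hat m\in\argmin_{m\in[M_2]}P_N\big((y-\hat f_{\hat s})^2-\hat\sigma^2_{\hat s,m}\big)^2 .
\]

\subsection{Convex aggregation}
For $\lambda\in\Lambda^{M_1}$, let $\hat f_\lambda=\sum_s\lambda_s\hat f_s$, and let $\hat\sigma^2_{\lambda,1},\dots,\hat\sigma^2_{\lambda,M_2}$ be computed on $\cD_n$ from the residuals of $\hat f_\lambda$. For $\beta\in\Lambda^{M_2}$, put $\hat\sigma^2_{\lambda,\beta}=\sum_j\beta_j\hat\sigma^2_{\lambda,j}$. The \CV-estimator is $\hat\sigma^2_{\CV}=\hat\sigma^2_{\hat\lambda,\hat\beta}$, where
\[
\hat\lambda\in\argmin_{\lambda\in\Lambda^{M_1}}P_N(y-\hat f_\lambda)^2,\qquad
\hat\beta\in\argmin_{\beta\in\Lambda^{M_2}}P_N\big((y-\hat f_{\hat\lambda})^2-\hat\sigma^2_{\hat\lambda,\beta}\big)^2 .
\]

\section{Main results}\label{sec:main}
\subsection{Assumptions}
We number the assumptions as in~\cite{Z}. Throughout, $B\ge1$ is a deterministic constant, and $C$ denotes constants that depend only on $B$.
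\begin{assumption}\label{a1}
$|f^*|\le B$ and $\sigma^2\le B$.
\end{assumption}
\begin{assumption}\label{a2}
$\E[Y^4]\le B$.
\end{assumption}
In~\cite{Z}, either $Y$ is bounded, or $Y=f^*(X)+\sigma(X)\xi$ with $\xi$ standard normal and independent of $X$. Both cases satisfy Assumption~\ref{a2} once $B$ is enlarged.

\subsection{Upper bound for $\hat\sigma^2_{\MS}$}
Let $\mathcal{R}(f)=P(y-f)^2$, and let $s^*$, a function of $\cD_n$, minimize $\mathcal{R}(\hat f_s)$.
\begin{assumption}\label{a3}
Almost surely, $|\hat f_s|\le B$ and $|\hat\sigma^2_{s,m}|\le B$ for all $s$ and $m$.
\end{assumption}
\begin{assumption}\label{a4}
For some $\delta_0>0$, almost surely $\mathcal{R}(\hat f_s)-\mathcal{R}(\hat f_{s^*})>\delta_0$ for all $s\ne s^*$.
\end{assumption}
\begin{theorem}\label{thm:MS}
Under Assumptions~\ref{a1}--\ref{a4},
\[
\E\|\hat\sigma^2_{\MS}-\sigma^2\|^2\le
\E\min_{m\in[M_2]}\|\hat\sigma^2_{s^*,m}-\sigma^2\|^2
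+4B\min_{s\in[M_1]}\E\|\hat f_s-f^*\|_N^2
+C\Big(1+\frac1{\delta_0}\Big)\sqrt{\frac{\log(M_1M_2)}{N}} .
\]
\end{theorem}
The proof is in Appendix~\ref{app:MS}, and runs as follows. Given $f$, the second aggregation minimizes the empirical mean of $g^2-2g(y-f)^2$ over the candidates $g$. We replace this mean by the true one, uniformly over the pairs $(f,g)$. By~\eqref{eq:id}, the true mean is within $2B\|f-f^*\|^2$ of $\|g-\sigma^2\|^2-\|\sigma^2\|^2$.

\subsection{Upper bound for $\hat\sigma^2_{\CV}$}
\begin{assumption}\label{a5}
Almost surely, $|\hat f_s|\le B$ and $|\hat\sigma^2_{\lambda,j}|\le B$ for all $s$, $\lambda$ and $j$.
\end{assumption}
\begin{assumption}\label{a6}
There are a constant $K\ge0$ and a function $L:\mathbb{R}^d\to[0,\infty]$, which may depend on $\cD_n$, such that almost surely $PL\le K$ and
\[
|\hat\sigma^2_{\lambda,j}(x)-\hat\sigma^2_{\mu,j}(x)|\le L(x)\|\lambda-\mu\|_1\qquad\text{for all }x,\ j\text{ and }\lambda\neq\mu .
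\]
\end{assumption}
The assumption printed in~\cite{Z} is the integrated inequality
\begin{equation}\label{eq:avg}
P|\hat\sigma^2_{\lambda,j}-\hat\sigma^2_{\mu,j}|\le K\|\lambda-\mu\|_1 .
\end{equation}
The proof there applies it at the sample points, uniformly in $\lambda$ (Appendix~C, Step~2, item~4), which corresponds to Assumption~\ref{a6} with a constant $L$. Under~\eqref{eq:avg} alone the result is false, see Section~\ref{sec:counter}. The example given in~\cite{Z} is
\begin{equation}\label{eq:weights}
\hat\sigma^2_{\lambda,j}(x)=\sum_{i=1}^n\omega_{i,j}(x)\big(Y_i'-\hat f_\lambda(X_i')\big)^2 ,
\end{equation}
with nonnegative weights that do not depend on $\lambda$.

\begin{theorem}\label{thm:C}
Under Assumptions~\ref{a1}, \ref{a2}, \ref{a5} and~\ref{a6},
\begin{multline*}
\E\|\hat\sigma^2_{\CV}-\sigma^2\|^2\le
\E\inf_{\beta\in\Lambda^{M_2}}\|\hat\sigma^2_{\hat\lambda,\beta}-\sigma^2\|^2
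+4B\inf_{\lambda\in\Lambda^{M_1}}\E\|\hat f_\lambda-f^*\|_N^2\\
+C(1+K)\sqrt{\frac{M_1\log(N+1)+\log M_2}{N}} .
\end{multline*}
For candidates of the form~\eqref{eq:weights}, Assumption~\ref{a6} can be omitted and the last term replaced by $C\sqrt{\log(M_1M_2)/N}$.
\end{theorem}

\subsection{Comparison with the original bounds}
In either theorem, call the first term on the right the \emph{oracle term}, and write the second as $4Ba$. Let $D=\log M_2$ for Theorem~\ref{thm:MS} and for the candidates~\eqref{eq:weights}, and let $D=M_1\log(N+1)+\log M_2$ otherwise.

\begin{corollary}[Theorems~1 and~2 of~\cite{Z}]\label{cor}
For $p\in\{1,2\}$, the last two terms in Theorems~\ref{thm:MS} and~\ref{thm:C} can be replaced by
\begin{equation}\label{eq:orig}
C_1\,a^{1/(2p)}+C_2\Big(\frac{\log M_1}{N}\Big)^{1/(4p)} .
\end{equation}
Here $C_1=16B^3$, and $C_2$ depends only on $B$, on $\delta_0$ or $K$, and on $M_1,M_2$. When $D\le\sqrt N$, it can be taken independent of $M_1$ and $M_2$.
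\end{corollary}
\begin{proof}
Since $a\le4B^2$, we have $a\le4B^2a^{1/(2p)}$. Put $u=\log(M_1)/N$. The left-hand sides are at most $4B^2$, so we may assume $u\le1$. As $1/N\le2u$, the square root in the remainder is at most
\[
\sqrt u+\sqrt{D/N}\le\big(1+2(D/\sqrt N)^{1/2}\big)u^{1/(4p)} .
\]
Finally, $D/\sqrt N\le M_1+\log M_2$ for every $N$, because $\log(N+1)\le\sqrt N$.
\end{proof}
In~\cite{Z}, $p=1$ is obtained for bounded $Y$ and $p=2$ in the Gaussian model. Here $p=1$ is valid in both cases.

\section{Counterexamples}\label{sec:counter}
The constants in~\eqref{eq:orig} are called absolute in~\cite{Z}. However, the proofs there absorb into $C_2$ a term $\sqrt{\log(M_1M_2)/N}$ for \MS\ and a term $\sqrt{(M_1+M_2)\log(N)/N}$ for \CV, with further logarithms in the Gaussian case. Our entire remainders are of no larger order than these absorbed terms, so Theorems~\ref{thm:MS} and~\ref{thm:C} contain what those proofs give for all sizes $M_1,M_2$. The next result shows that the stronger, literal reading of the statements cannot be proved.

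\begin{proposition}\label{prop}
In each of the following settings there are examples, for every $N$, in which $|Y|\le1$, $a=0$, the constants $B,\delta_0,K$ do not depend on $N$, and the $L^2$-error exceeds the oracle term by at least $1/8$.
\begin{enumerate}
\item[(i)] Either theorem, with $M_1=2$ and $M_2=\binom{2N}{N}+1$.
\item[(ii)] Theorem~\ref{thm:C}, with $M_1=32N$, $M_2=2$ and a suitable choice of the minimizer $\hat\lambda$.
\item[(iii)] Theorem~\ref{thm:C}, with $M_1=M_2=2$ and Assumption~\ref{a6} replaced by~\eqref{eq:avg}.
\end{enumerate}
\end{proposition}
In all three cases, \eqref{eq:orig} with fixed constants tends to zero. Thus $C_2$ must depend on $M_2$, and for \CV\ also on $M_1$, and condition~\eqref{eq:avg} does not even ensure consistency.

\section{Conclusion}
Both oracle inequalities follow from the usual comparison of empirical and true risks, applied jointly to the mean and the variance, together with~\eqref{eq:id}. The exponents $1/4$ and $1/8$ are therefore not a cost of aggregating twice. We make no claim that the new remainders are optimal.

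\appendix
\section*{Appendix}
We put $H(x,y)=3B(|y|+B)^2$. If $f,g,g'$ are bounded by $B$, then $(y-f)^2$ and $g(g'-2(y-f)^2)$ are bounded in absolute value by $H$. Assumption~\ref{a2} gives $PH^2\le C$. The only probabilistic tool is the maximal inequality of Lemma~\ref{lem:max}, which we apply conditionally on $\cD_n$.

\section{Proof of Theorem~\ref{thm:MS}}\label{app:MS}
The following deterministic lemma serves for both procedures.
\begin{lemma}\label{lem:basic}
For each $\theta$ in an index set, let $f_\theta$ be a function and $\mathcal{G}_\theta$ a set of functions, all bounded by $B$, and put $r_\theta=(y-f_\theta)^2$. Suppose that $\hat\theta$ minimizes $P_Nr_\theta$ and that $\hat g$ minimizes $P_N(r_{\hat\theta}-g)^2$ over $\mathcal{G}_{\hat\theta}$. Let $\Delta=\Delta(\cH)$, where $\cH$ consists of all the functions $r_\theta$ and $g(g-2r_\theta)$ with $g\in\mathcal{G}_\theta$. Then, for every $\theta$ and every $g\in\mathcal{G}_{\hat\theta}$,
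\begin{align}
\mathcal{R}(f_{\hat\theta})-\mathcal{R}(f_\theta)&=\|f_{\hat\theta}-f^*\|^2-\|f_\theta-f^*\|^2\le2\Delta,\label{eq:first}\\
\|\hat g-\sigma^2\|^2&\le\|g-\sigma^2\|^2+4B\|f_\theta-f^*\|^2+10B\Delta.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
The equality in~\eqref{eq:first} follows from~\eqref{eq:id}, and the inequality from $P_Nr_{\hat\theta}\le P_Nr_\theta$. Next, put $\ell_g=g(g-2r_{\hat\theta})=(r_{\hat\theta}-g)^2-r_{\hat\theta}^2$. Then $P_N\ell_{\hat g}\le P_N\ell_g$, so $P\ell_{\hat g}\le P\ell_g+2\Delta$. By~\eqref{eq:id},
\[
P\ell_g=\|g-\sigma^2\|^2-\|\sigma^2\|^2-2P\big[g\,(f_{\hat\theta}-f^*)^2\big],
\]
and likewise for $\hat g$. Therefore
\[
\|\hat g-\sigma^2\|^2-\|g-\sigma^2\|^2\le2\Delta+2P\big[(\hat g-g)(f_{\hat\theta}-f^*)^2\big]\le2\Delta+4B\|f_{\hat\theta}-f^*\|^2 .
\]
Inserting~\eqref{eq:first} gives~\eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MS}]
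Apply Lemma~\ref{lem:basic} to the functions $\hat f_s$ and the sets $\mathcal{G}_s=\{\hat\sigma^2_{s,m}:m\in[M_2]\}$. Put $b(s)=\min_m\|\hat\sigma^2_{s,m}-\sigma^2\|^2\in[0,4B^2]$. If $\hat s\ne s^*$, then $2\Delta>\delta_0$ by~\eqref{eq:first} and Assumption~\ref{a4}. So in all cases $b(\hat s)\le b(s^*)+8B^2\Delta/\delta_0$, and~\eqref{eq:second} gives, for each fixed $s$,
\[
\|\hat\sigma^2_{\MS}-\sigma^2\|^2\le b(s^*)+4B\|\hat f_s-f^*\|^2+\big(10B+8B^2/\delta_0\big)\Delta .
\]
Now take expectations. The samples are independent, so $\E\|\hat f_s-f^*\|^2=\E\|\hat f_s-f^*\|_N^2$. The class $\cH$ depends only on $\cD_n$ and has at most $M_1(1+M_2)$ elements, so $\E\Delta\le C\sqrt{\log(M_1M_2)/N}$ by Lemma~\ref{lem:max}.
\end{proof}

\section{Proof of Theorem~\ref{thm:C}}
Write $g_{\lambda,j}=\hat\sigma^2_{\lambda,j}$. Apply Lemma~\ref{lem:basic} to the functions $\hat f_\lambda$, with $\mathcal{G}_\lambda$ the convex hull of $g_{\lambda,1},\dots,g_{\lambda,M_2}$. Taking expectations in~\eqref{eq:second} as before, we see that it suffices to bound $\E\Delta$.

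\medskip\noindent
\textbf{Step 1.} Elimination of $\beta$. If $g=\sum_j\beta_jg_{\lambda,j}$, then $g(g-2r_\lambda)=\sum_{j,k}\beta_j\beta_k\,g_{\lambda,j}(g_{\lambda,k}-2r_\lambda)$, which is a convex combination. Hence
\[
\Delta\le\sup_\lambda\Delta(\cH_\lambda),\qquad\text{where}\quad
\cH_\lambda=\{r_\lambda\}\cup\{g_{\lambda,j}(g_{\lambda,k}-2r_\lambda):j,k\in[M_2]\}.
\]

\noindent
\textbf{Step 2.} Rounding of $\lambda$. Define $\mu=\pi(\lambda)\in\Lambda^{M_1}$ by rounding the first $M_1-1$ coordinates down to multiples of $1/N$ and putting the remaining mass on the last one. The image $\Gamma$ of $\pi$ has at most $(N+1)^{M_1}$ points, and
\[
\|\lambda-\mu\|_1\le2\min(1,M_1/N)\le\epsilon:=2\sqrt{M_1/N}.
\]
We have $|r_\lambda-r_\mu|\le2B(|y|+B)\epsilon\le H\epsilon$ and, changing one factor at a time,
\[
|g_{\lambda,j}(g_{\lambda,k}-2r_\lambda)-g_{\mu,j}(g_{\mu,k}-2r_\mu)|\le LH\epsilon+B(L+2H)\epsilon\le2H(L+B)\epsilon .
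\]
Consequently,
\[
\Delta\le\Delta\Big(\bigcup_{\mu\in\Gamma}\cH_\mu\Big)+2\epsilon\,(P_N+P)[H(L+B)] .
\]
The union has at most $(N+1)^{M_1}(1+M_2^2)$ elements. By Lemma~\ref{lem:max}, the first term has expectation at most $C\sqrt{(M_1\log(N+1)+\log M_2)/N}$. Assumption~\ref{a1} gives $\E[H(X,Y)\mid X]\le18B^3$, so the second term has expectation at most $C(1+K)\sqrt{M_1/N}$. This proves the general bound.

\medskip\noindent
\textbf{The candidates~\eqref{eq:weights}.} Here the argument of Step~1 eliminates $\lambda$ as well, and Step~2 is not needed. Put
\[
r^{st}=(y-\hat f_s)(y-\hat f_t),\qquad g_j^{st}=\sum_{i=1}^n\omega_{i,j}\,r^{st}(X_i',Y_i').
\]
Then $r_\lambda=\sum_{s,t}\lambda_s\lambda_tr^{st}$ and $g_{\lambda,j}=\sum_{s,t}\lambda_s\lambda_tg_j^{st}$. Also $|g_j^{st}|\le(g_j^{ss}+g_j^{tt})/2\le B$, by Assumption~\ref{a5} at the vertices of the simplex. So every $\cH_\lambda$ lies in the convex hull of the $M_1^2+M_1^4M_2^2$ functions $r^{st}$ and $g_j^{st}(g_k^{uv}-2r^{uv})$, all bounded by $H$. Lemma~\ref{lem:max} gives $\E\Delta\le C\sqrt{\log(M_1M_2)/N}$.\qed

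\begin{remark}
Condition~\eqref{eq:avg} does suffice if the variance candidates are trained at $\pi(\hat\lambda)$ instead of $\hat\lambda$. Indeed, $\pi\circ\pi=\pi$, so Step~2 applies to the family $g_{\pi(\lambda),j}$ with $L=0$. By~\eqref{eq:avg}, the oracle term changes by at most $4BK\epsilon$.
\end{remark}

\section{Proof of Proposition~\ref{prop}}
In (i) and (ii), $X$ is uniform on $[0,1]$ and $Y$ is an independent uniform sign, so $f^*=0$ and $\sigma^2=1$. Cut $[0,1]$ into $2N$ equal cells, and let $A$ range over the unions of $N$ cells. At least one such $A$ contains none of $X_1,\dots,X_N$. The function $1+\one_A$ has squared error $1/2$, and the constant $3/2$ has squared error $1/4$.

\medskip\noindent
\textbf{(i)} Whatever the residuals, take as variance candidates the constant $3/2$ and all the functions $1+\one_A$. For \MS, take $\hat f_1=0$ and $\hat f_2=3$; then $\hat s=s^*=1$ and the gap in risk is $9$. For \CV, take $\hat f_1=\hat f_2=0$. In both cases all squared residuals equal $1$, so the aggregate has empirical risk zero, and the oracle term is at most $1/4$.

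The \MS-estimator is therefore some $1+\one_A$, with error $1/2$. The \CV-estimator is $1+w$, where $Pw=1/2$ and $w$ vanishes on the cells that contain some $X_i$. Let $q$ be the total length of the other cells. The Cauchy--Schwarz inequality gives $\|w\|^2\ge1/(4q)$, and $\E q=(1-\frac1{2N})^N\le e^{-1/2}$. By Jensen's inequality, $\E\|w\|^2\ge\sqrt e/4>3/8$.

\medskip\noindent
\textbf{(ii)} Take $n=M_1=32N$ and $\hat f_s=Y_s'\one_{\{X_s'\}}$. The squared residuals of $\hat f_\lambda$ on $\cD_n$ are almost surely $(1-\lambda_s)^2$, so any function of $\lambda$ is a function of these residuals. Each $\hat f_s$ vanishes almost everywhere, and almost surely on $\cD_N$. Thus $a=0$ and every $\lambda$ is a minimizer.

The Varshamov--Gilbert bound~\cite[Lemma~2.9]{T09} states that, for $k\ge8$, the cube $\{0,1\}^k$ contains at least $2^{k/8}$ points at mutual Hamming distance at least $k/8$. With $k=16N$, assign distinct such points $z_A$ to the sets $A$. The vectors $\lambda_A=(z_A,\one-z_A)/k\in\Lambda^{M_1}$ are at mutual $\ell_1$-distance at least $1/4$. Set
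\[
\hat\sigma^2_{\lambda,1}=1+\max_A\big\{(1-4\|\lambda-\lambda_A\|_1)_+\one_A\big\},\qquad\hat\sigma^2_{\lambda,2}=3/2 .
\]
Assumption~\ref{a6} holds with $L=4$. Choose $\hat\lambda=\lambda_A$ for an $A$ that contains no $X_i$. Then $\hat\sigma^2_{\hat\lambda,1}=1+\one_A$ is the only convex combination with empirical risk zero. Its error is $1/2$, while the oracle term is at most $1/4$.

\medskip\noindent
\textbf{(iii)} There is an uncountable compact set $S\subset\mathbb{R}$ that is linearly independent over $\mathbb{Q}$ (a classical fact going back to von Neumann; see for instance~\cite{K}). After a rational scaling, $S\subset[-1,1]$. For $z$ in the rational span of $S$, let $T(z)$ be the finite set of elements of $S$ with nonzero coefficient in $z$; otherwise let $T(z)=\emptyset$. The set $\{(z,x):x\in T(z)\}$ is a countable union of compact sets, hence Borel.

Let $X$ have an atomless law on $S$, and let $Y=\varepsilon X$ with $\varepsilon$ an independent uniform sign. Then $f^*=0$ and $\sigma^2(x)=x^2\one_S(x)$. Take $\hat f_1=-1$ and $\hat f_2=1$. The function $\hat f_\lambda$ is a constant $t\in[-1,1]$, so $a=0$, and the first aggregation selects $t=\bar Y=P_Ny$. Define the residual-based candidates
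\[
\hat\sigma^2_{\lambda,1}=\sigma^2+\one_{T(|Y_1'-t|)},\qquad
\hat\sigma^2_{\lambda,2}=\sigma^2+1-\one_{T(|Y_1'-t|)} .
\]
Finite sets are null. Hence~\eqref{eq:avg} holds with $K=0$, we have $\|\hat\sigma^2_{\lambda,\beta}-\sigma^2\|^2=\beta_2^2$, and the oracle term is zero.

Almost surely $X_1',X_1,\dots,X_N$ are distinct, so $T(|Y_1'-\bar Y|)$ contains every $X_i$. Therefore $\hat\sigma^2_{\hat\lambda,\beta}(X_i)=Y_i^2+\beta_1$, and $\hat\beta_1$ minimizes $P_N((y-\bar Y)^2-y^2-\beta_1)^2$ over $[0,1]$. The unconstrained minimizer is $-\bar Y^2\le0$. Thus $\hat\beta=(0,1)$, and the error equals $1$ for every $N$.\qed

\section{Technical lemma}
The following is a standard form of Nemirovski's inequality (see~\cite{DGVW}), given with its usual proof.
\begin{lemma}\label{lem:max}
If $\cH$ lies in the convex hull of $M\ge2$ fixed functions $h_1,\dots,h_M$ with $|h_k|\le H$, then
\[
\E\Delta(\cH)\le4\sqrt{\frac{PH^2\,\log M}{N}} .
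\]
\end{lemma}
\begin{proof}
By convexity, $\Delta(\cH)\le\max_k|(P_N-P)h_k|$. Let $S_k=\sum_i\varepsilon_ih_k(X_i,Y_i)$, with independent uniform signs $\varepsilon_i$. Write $Ph_k$ as the expected average over an independent copy of $\cD_N$. Jensen's inequality and the symmetry between the two copies give $\E\Delta(\cH)\le\frac2N\E\max_k|S_k|$. Given the data, put $V=NP_NH^2$. Since $\cosh z\le e^{z^2/2}$, for every $t>0$,
\[
\exp\big(t\,\E_\varepsilon\max_k|S_k|\big)\le\sum_k\E_\varepsilon\big[e^{tS_k}+e^{-tS_k}\big]\le2Me^{t^2V/2}.
\]
Optimizing in $t$ gives $\E_\varepsilon\max_k|S_k|\le\sqrt{2V\log(2M)}\le2\sqrt{V\log M}$. Finally, $\E\sqrt V\le\sqrt{N\,PH^2}$.
\end{proof}

\end{document}
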